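# How Many Policies Does Multi-Objective Reinforcement Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective reinforcement learning usually returns a library of policies, from which users choose once their preferences are known. The standard guarantees require a library that is exponential in the number of objectives $M$. In this paper, we determine the worst-case error of the best library of $T$ policies up to absolute constants, under a mild lower bound on the number of states. Consider MDPs with $S$ states, $A$ actions and horizon $H$, and let $k=\min\{\ln(SA),H\ln A\}$. When $M\ge k/\varepsilon^2$, the number of policies needed for a small additive error $\varepsilon$ is $(2M\varepsilon^2/k)^{\Theta(k/\varepsilon^2)}$. This holds whether the library must approximate the whole Pareto front or only serve a random linear preference. We also show that random scalarization attains the optimal Bayes regret for every $M\ge3$, and that generalized policy improvement does not escape the lower bound.

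## 1 Introduction

Sequential decisions in areas such as traffic control, water management and medicine are judged by several criteria, whose relative importance is often unknown during training (Roijers et al., 2013; Hayes et al., 2022). A common response is to compute a set of policies in advance. The set may approximate the Pareto front, or it may be a *convex coverage set*, which contains a good policy for every weighted sum of the objectives. Transfer with successor features relies on the same kind of library (Barreto et al., 2017; Alegre et al., 2022). Each policy must be trained and stored, so the size of the library limits all of these methods.

The existing theory treats the number of objectives as a constant. With $T$ policies, a grid gives Pareto error of order $T^{-1/(M-1)}$ (Papadimitriou and Yannakakis, 2000), and convex approximation gives $T^{-2/(M-1)}$ for weighted sums (Dudley, 1974; Bronshtein and Ivanov, 1975). Neither bound is small until $T$ is exponential in $M$, and neither uses the structure of the MDP. Both surveys above list problems with many objectives among the open directions of the field.

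Recent work shows that the number of *samples* can grow only logarithmically with $M$ (Chen and Zhang, 2026; Wang, 2026). This raises the corresponding question about the output: *how many policies are needed when there are many objectives, and do polynomially many suffice?*

**Contributions.** We give matching upper and lower bounds. For $T\ge1$, define
$$k=\min\{\ln(SA),\,H\ln A\},\qquad t=\min\{\log_2(2T),\,M\},\qquad \rho(T)=\min\left\{1,\sqrt{\frac{k\log_2(2M/t)}{t}}\right\},$$
$$\varepsilon_P(T)=\rho(T)\,T^{-1/(M-1)},\qquad \varepsilon_L(T)=\rho(T)\,T^{-2/(M-1)}.\tag{1}$$
In the worst case, the best library of $T$ policies has error $\Theta(\varepsilon_P(T))$ for the Pareto front and $\Theta(\varepsilon_L(T))$ for weighted sums. The constants are absolute. For $T\le 2^{M-1}$ the two rates agree, and the lower bounds need only $O(\log^2(2T))$ states.

In particular, for MDPs of size polynomial in $M$ and a small constant error, the answer is $M^{\Theta(\log M)}$ policies. Polynomial libraries do not exist in general, and exponential ones are unnecessary. A simple algorithm, **SoftGrid**, achieves this size by solving entropy-regularized weighted sums with sparse weights.

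The lower bound for weighted sums holds on average over a known prior, and it extends to generalized policy improvement. For $M\ge3$, it is matched by drawing $T$ preferences from the prior and solving each one separately.

## 2 Related Work

**Approximate Pareto Sets.** Papadimitriou and Yannakakis (2000) gave approximate Pareto sets of polynomial size for fixed $M$, and Diakonikolas and Yannakakis (2008) studied the convex version. Chatterjee et al. (2006), Etessami et al. (2008) and Perny et al. (2013) developed approximation schemes for MDPs. This literature mostly uses multiplicative error. We use additive error, as is usual in reinforcement learning, and compare with the additive forms of these bounds.

**Scalarization and Sample Complexity.** Paria et al. (2019) bound the Bayes regret of random scalarizations through a Wasserstein distance of order roughly $T^{-1/M}$. Zhang (2024) obtains the rate $T^{-1/M}$ for hypervolume regret, a different criterion. Lu et al. (2023) observed that a concave regularizer lets weighted sums reach points of the front other than its vertices, and SoftGrid uses this idea. Wu et al. (2021), Chen and Zhang (2026) and Wang (2026) count samples rather than policies.

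**Metric Entropy and Convex Approximation.** Our upper bounds adapt known tools. Covering estimates shaped like $\rho$ go back to Maurey (see Pisier, 1981), Schütt (1984) and Carl (1985), and Maurey's argument already gives a library of size $(SAH)^{O(\log M/\varepsilon^2)}$. Similar covers and packings occur in private query release (Blum et al., 2008; Hardt, 2011). The potential argument for Theorem 1 follows Dudík et al. (2004) and Hardt and Rothblum (2010). Lemma 2 uses the Dudley–Bronshtein–Ivanov device of adding a point to its normal vector. Naszódi et al. (2020) proved a version of their theorem with constants of the form $e^{O(M)}$.

Packing the set of value vectors gives no lower bound for weighted sums. A bandit with $A$ arms can have large packings, yet $A$ policies serve every linear preference exactly. Our main construction is a small MDP whose optimal value is strongly curved across many preferences.

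**Notation.** We write $[n]=\{1,\dots,n\}$ and $d=M-1$. The probability simplex in $\mathbb R^M$ is $\mathcal W$. Vector inequalities are coordinatewise. The symbols $c,c_0,C,C_0,C_1$ denote positive absolute constants.

## 3 Libraries for the Pareto Front

### 3.1 Multi-Objective Markov Decision Processes

An MDP has $S$ states, $A\ge2$ actions, a horizon $H\ge1$, an initial distribution and a transition kernel for each step. Its rewards are vectors $r_h(s,a)\in[0,1]^M$, where $M\ge2$. Policies may use the history and may randomize, including by mixing other policies. The *value vector* of a policy is
$$J(\pi)=\frac1H\,\mathbb E_\pi\sum_{h=1}^H r_h(s_h,a_h).$$
The set $\mathcal J\subseteq[0,1]^M$ of value vectors is convex and compact. A *library* $\Pi$ is a finite nonempty set of policies.

**Definition 1 (Pareto error).** The Pareto error $\mathcal E_P(\Pi)$ is the least $\varepsilon\ge0$ such that, for every policy $\pi$, some $\pi'\in\Pi$ satisfies $J(\pi')\ge J(\pi)-\varepsilon\mathbf 1$.

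A library with Pareto error $\varepsilon$ contains an $\varepsilon$-optimal policy for every monotone utility of $J$ that is 1-Lipschitz in $\ell_\infty$.

### 3.2 Warm Up: A Grid of Regularized Scalarizations

The upper bounds use only one property of the MDP.

**Lemma 1 (Information radius).** *There are a finite set $\Omega$, a distribution $\mu$ on it, a map $R:\Omega\to[0,1]^M$, and a convex compact family of distributions $\{\nu^\pi\}$ on $\Omega$, such that $J(\pi)=\mathbb E_{\nu^\pi}R$ and $\mathrm{KL}(\nu^\pi\|\mu)\le k$ for every policy $\pi$.*

Here $\nu^\pi$ is either the normalized occupancy measure or the law of the trajectory, depending on which term attains the minimum in $k$.

> **Algorithm 1: SoftGrid**
>
> 1. Given an accuracy $\varepsilon>0$, set $m=\lfloor k/(2\varepsilon^2)\rfloor$.
> 2. For each nonnegative integer vector $v\in\mathbb Z^M$ with $\|v\|_1\le m$, compute
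> $$\pi_v\in\arg\max_\pi\ \big\{4\varepsilon\langle v,J(\pi)\rangle-\mathrm{KL}(\nu^\pi\|\mu)\big\}.$$
> 3. Return all the policies $\pi_v$.

**Theorem 1 (SoftGrid).** *Algorithm 1 returns at most $\binom{M+m}{m}$ policies, and their Pareto error is at most $\varepsilon$.*

**Remark 1 (Computation).** When $k=H\ln A$, each $\pi_v$ comes from one run of soft value iteration. When $k=\ln(SA)$, it comes from one convex program over occupancy measures. For constant $\varepsilon$, the number of these problems is quasi-polynomial in $M$ and $SA$.

### 3.3 The Optimal Rate

Once $T$ exceeds $2^{M-1}$, it is better to run SoftGrid at a coarse accuracy and then subdivide the resulting cells. The combination is optimal for every $T$.

**Theorem 2 (Pareto error).** *Let $T$ be a positive integer.*

*(a) Every MDP has a library of at most $T$ policies with $\mathcal E_P\le48\,\varepsilon_P(T)$.*

*(b) For all $S,A,H,M$ with $S\ge C_0t^2$, there is an MDP in which every library of at most $T$ policies has $\mathcal E_P\ge c\,\varepsilon_P(T)$.*

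## 4 Libraries for Linear Preferences

### 4.1 Convex Coverage Sets and Bayes Regret

For a preference $w\in\mathcal W$, let
$$V^\star(w)=\max_\pi\langle w,J(\pi)\rangle,\qquad \operatorname{gap}(\pi,w)=V^\star(w)-\langle w,J(\pi)\rangle.$$

**Definition 2 (Linear error and Bayes regret).** For a library $\Pi$ and a prior $p$ on $\mathcal W$, these are
$$\mathcal E_L(\Pi)=\max_{w\in\mathcal W}\min_{\pi\in\Pi}\operatorname{gap}(\pi,w),\qquad \mathcal E_B(\Pi)=\mathbb E_{w\sim p}\min_{\pi\in\Pi}\operatorname{gap}(\pi,w).$$

The definitions give $\mathcal E_B\le\mathcal E_L\le\mathcal E_P$.

**Theorem 3 (Linear error).** *Let $T$ be a positive integer.*

*(a) Every MDP has a library of at most $T$ deterministic policies with $\mathcal E_L\le C\varepsilon_L(T)$.*

*(b) For all $S,A,H,M$ with $S\ge C_0T^{4/d}\ln^2(2T)$, there are an MDP and a prior for which every library of at most $T$ policies has $\mathcal E_B\ge c\,\varepsilon_L(T)$.*

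In the hard MDP, the agent observes a context and chooses up to about $k$ signs, each controlling one group of objectives. The best sign depends on whether a linear function of the preference exceeds a threshold. One shared objective supplies the thresholds. Averaging over them makes $V^\star$ curved in all $M-1$ directions, so no policy can serve two well-separated preferences.

**Corollary 1 (Many objectives).** *Suppose that $\varepsilon\le c_0$, $M\ge k/\varepsilon^2$ and $S\ge C_0\big(k\ln(2M)/\varepsilon^2\big)^2$. For each of $\mathcal E_P$, $\mathcal E_L$ and $\mathcal E_B$, the worst-case size of the smallest library with error at most $\varepsilon$ is*
$$\big(2M\varepsilon^2/k\big)^{\Theta(k/\varepsilon^2)}.$$

**Remark 2 (Polynomial libraries).** Fix a small $\varepsilon$ and let $M$ grow. If $A$ and $H$ are constant, a library of polynomial size exists however many states there are. If $S=M$, $A=2$ and $H=\lceil\log_2M\rceil$, the worst case needs $M^{\Theta(\log M)}$ policies. No algorithm can list such a library in polynomial time.

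**Remark 3 (Number of states).** Theorem 3(b) needs some condition on the size of the MDP, since the $A^{SH}$ deterministic Markov policies have zero linear error. We do not claim that our condition is the weakest possible. The hard MDPs of Theorems 2 and 3 are stationary, with deterministic transitions and a random initial state.

### 4.2 Random Scalarizations

The optimal Bayes regret can be attained without knowing the MDP, given a single-objective solver. Suppose the solver, on input $w$, returns a policy with $\operatorname{gap}(\pi,w)\le\eta$. It may be randomized, with independent calls. *Random scalarization* draws $w_1,\dots,w_T$ independently from $p$, calls the solver on each, and returns the resulting library $\Pi_T$.

**Theorem 4 (Random scalarization).** *If $M\ge3$, then for every MDP and every prior,*
$$\mathbb E\,\mathcal E_B(\Pi_T)\le C\varepsilon_L(T)+2\eta .$$

**Remark 4 (Two objectives).** The condition $M\ge3$ is necessary. Take one state, $H=1$, and two actions with rewards $(1,0)$ and $(0,1)$. Let $p$ put mass $1/(2T)$ on $(0,1)$ and the rest on $(1,0)$. With an exact solver, the expected Bayes regret is at least $1/(4T)$, whereas $\varepsilon_L(T)\le T^{-2}$.

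### 4.3 Policy Improvement and Exact Fronts

Generalized policy improvement (GPI; Barreto et al., 2017) can produce behavior that is absent from the library. Given $w$, it acts greedily with respect to $\max_{\pi\in\Pi}\langle w,Q_h^\pi(s,a)\rangle$, where $Q^\pi_h$ is the vector of action values. The lower bound survives at the cost of one more objective.

**Proposition 1 (GPI).** *Let $S,A,H,M,T$ satisfy the condition of Theorem 3(b), and define $\varepsilon_L(T)$ from them. There are a prior and an MDP with $M+1$ objectives, $S+2$ states, $A$ actions and horizon $H+1$ such that GPI from any $T$ Markov policies has expected gap at least $c\,\varepsilon_L(T)$.*

At zero error, even two objectives are expensive. Etessami et al. (2008) gave $n$-state MDPs whose two-objective fronts have $n^{\Omega(\log n)}$ vertices. The next example has $2H$ states when unrolled in time. It alternates maxima and averages, in the spirit of the constructions of Hrubeš and Yehudayoff (2021) for monotone circuits.

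**Proposition 2 (Exact fronts).** *For every $H\ge2$, there is an MDP with $S=A=M=2$ in which $\mathcal E_L(\Pi)=0$ requires $|\Pi|>2^{H-2}$.*

## 5 Conclusion

We determined the worst-case error of policy libraries for Pareto approximation, weighted sums and Bayes regret. Given enough states, the MDP enters the rates only through $\min\{\ln(SA),H\ln A\}$, and the three criteria have the same rate until the library is exponential in the number of objectives.

Two questions remain open. One is the sharp rate for state spaces below our thresholds, where Proposition 2 suggests a further role for the horizon. The other is whether GPI can improve the exponent $2/(M-1)$ for a fixed number of objectives.

## A Pareto Front Proofs

Throughout the appendices, let
$$L=\log_2(2M/t)\ge1,\qquad\rho_0=\min\{1,\sqrt{k/M}\},\qquad\kappa_{\max}=\max\{1,\lfloor k/4\rfloor\}\ge k/8 .$$
We use (1) for all real $T\ge1$. The function $\rho$ is nonincreasing and equals $\rho_0$ for $T\ge2^d$.

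The *balanced partition* splits $[d]$ into $\kappa=\min\{d,\kappa_{\max}\}$ groups whose sizes differ by at most one. Its largest group size $q=\lceil d/\kappa\rceil$ satisfies
$$q\le2d/\kappa,\qquad q^{-1/2}\ge\rho_0/4.\tag{2}$$

### A.1 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* If $k=\ln(SA)$, let $\Omega$ be the set of triples $(h,s,a)$ and let $\mu$ be uniform. Put $R(h,s,a)=r_h(s,a)$ and $\nu^\pi(h,s,a)=\Pr_\pi(s_h=s,a_h=a)/H$. Then $\nu^\pi/\mu\le SA$.

Otherwise, let $\mu$ be the trajectory law of the uniformly random policy, with support $\Omega$. Let $\nu^\pi$ be the trajectory law of $\pi$, and let $R$ be the average reward along a trajectory. Then $\nu^\pi/\mu\le A^H$.

In both cases, the family is the convex hull of the finitely many distributions given by deterministic history-dependent policies. ∎

*Proof of Theorem 1.* There are $\binom{M+m}m$ choices of $v$. For any nonnegative integer vector $v$, put
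$$f_v(\nu)=4\varepsilon\langle v,\mathbb E_\nu R\rangle-\mathrm{KL}(\nu\|\mu).$$
Let $\nu_v=\nu^{\pi_v}$ maximize $f_v$ over the family, and let $F(v)=f_v(\nu_v)$.

**Step 1: smoothness.** Take $\nu$ in the family and $\lambda\in(0,1)$. Let $\bar\nu=(1-\lambda)\nu_v+\lambda\nu$, and let $\delta$ be the total variation distance between $\nu$ and $\nu_v$. By Pinsker's inequality,
$$f_v(\bar\nu)-(1-\lambda)f_v(\nu_v)-\lambda f_v(\nu)=(1-\lambda)\mathrm{KL}(\nu_v\|\bar\nu)+\lambda\mathrm{KL}(\nu\|\bar\nu)\ge2\lambda(1-\lambda)\delta^2 .$$
Use $f_v(\bar\nu)\le F(v)$, divide by $\lambda$, and let $\lambda\to0$. This gives $f_v(\nu)\le F(v)-2\delta^2$. Since $\mathbb E_\nu R_i\le J_i(\pi_v)+\delta$ and $4\varepsilon\delta-2\delta^2\le2\varepsilon^2$,
$$F(v+e_i)\le F(v)+4\varepsilon J_i(\pi_v)+2\varepsilon^2.\tag{3}$$

**Step 2: descent.** Fix a policy $\pi$ and set $G(v)=F(v)-4\varepsilon\langle v,J(\pi)\rangle$. Then $G(0)\le0$, and $G(v)\ge-\mathrm{KL}(\nu^\pi\|\mu)\ge-k$ for all $v$.

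Start at $v=0$. While some $i$ has $J_i(\pi_v)<J_i(\pi)-\varepsilon$, replace $v$ by $v+e_i$. By (3), each step lowers $G$ by more than $2\varepsilon^2$. The process therefore stops within $m$ steps, at a library policy with $J(\pi_v)\ge J(\pi)-\varepsilon\mathbf 1$. ∎

### A.2 Proof of Theorem 2(a)

If $T<2^d$, Lemma 4 gives error at most $3\rho(T)\le6\varepsilon_P(T)$.

Otherwise, use Lemma 4 to cover $\mathcal J$ by at most $2^d$ cubes of side $6\rho_0$. The map $z\mapsto(z_i-z_M)_{i\le d}$ sends each of them into a $d$-dimensional cube of side $12\rho_0$. Cut the latter into $N^d$ equal closed subcubes, where $N=\lfloor T^{1/d}/2\rfloor\ge T^{1/d}/4$. Taking preimages within each original cube covers $\mathcal J$ by at most $T$ compact cells.

From each nonempty cell, keep a policy whose value $z'$ has the largest last coordinate. Every $z$ in that cell satisfies
$$z_i'=(z_i'-z_M')+z_M'\ge z_i-12\rho_0/N$$
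for all $i$. The error is thus at most $48\varepsilon_P(T)$. ∎

### A.3 Proof of Theorem 2(b)

If $T\le2^d$, then $\varepsilon_L(T)\ge\varepsilon_P(T)/2$ and $T^{4/d}\ln^2(2T)\le16t^2$. The claim follows from Theorem 3(b).

Now let $T>2^d$, so that $t=M$. Use the balanced partition, with group sizes $q_g\in[q/2,q]$. Let $U_g$ be the $q_g\times q_g$ matrix with entries
$$(U_g)_{ij}=\big(\cos(2\pi ij/q_g)+\sin(2\pi ij/q_g)\big)/\sqrt2 .$$
This scaled Hartley matrix has entries in $[-1,1]$ and satisfies $U_gU_g^\top=(q_g/2)I$.

For $j\in[q]$, define $\sigma_j\in[-1,1]^d$ on group $g$ to be column $j$ of $U_g$, or zero if $j>q_g$. For $a\in\{\pm1\}^\kappa$, set
$$R_i(j,a)=\frac{1+a_g\sigma_{j,i}}2\quad(i\text{ in group }g),\qquad R_M=1-\frac1d\sum_{i\le d}R_i .$$
Since $q^2\le M^2\le S$, Lemma 6 realizes these rewards in an MDP, scaled by some $\gamma\in[1/2,1]$.

On group $g$, the value vector is $\frac\gamma2\mathbf 1+\frac\gamma{2q}U_g\alpha_g$, where $\alpha_g$ ranges over $[-1,1]^{q_g}$ independently for each group. By (2), the projection of $\mathcal J$ onto its first $d$ coordinates has volume
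$$\prod_g\left(\frac\gamma q\sqrt{\frac{q_g}2}\right)^{q_g}\ge(4\sqrt q)^{-d}\ge(\rho_0/16)^d .$$

Every $z\in\mathcal J$ satisfies $z_M+\frac1d\sum_{i\le d}z_i=\gamma$. Suppose $z,z'\in\mathcal J$ and $z'\ge z-\varepsilon\mathbf 1$. The numbers $z_i'-z_i+\varepsilon$, for $i\le d$, are then nonnegative and sum to at most $2d\varepsilon$. So the points served by one policy project into a simplex of volume $(2d\varepsilon)^d/d!\le(2e\varepsilon)^d$.

A library with Pareto error $\varepsilon$ must therefore have $T(2e\varepsilon)^d\ge(\rho_0/16)^d$. This gives $\varepsilon\ge\varepsilon_P(T)/100$. ∎

## B Linear Preference Proofs

### B.1 Proof of Theorem 3(a)

**Lemma 2 (Partition).** *For every real $T\ge1$, the set $\mathcal W\times\mathcal J$ has a partition into at most $T$ Borel cells such that any two pairs $(w,z),(w',z')$ in one cell satisfy*
$$\langle w-w',z-z'\rangle\le C_1\varepsilon_L(T),\qquad C_1=19200 .$$

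*Proof.* It suffices to give a cover by closed sets, since each point can be assigned to the first set containing it.

If $T<40^d$, cover only the second component, using Lemma 4. Within a cell, the inner product is at most $\|w-w'\|_1\|z-z'\|_\infty\le12\rho(T)\le C_1\varepsilon_L(T)$.

Let $T\ge40^d$. The empirical distribution of $M$ independent draws from $w$ has expected squared Euclidean distance at most $1/M$ from $w$. Hence $\mathcal W$ is covered by $\binom{2M-1}M\le4^d$ Euclidean balls of radius $M^{-1/2}$ with centers in $\mathcal W$. By Lemma 4, $\mathcal J$ is covered by at most $2^d$ Euclidean balls of radius $3\rho_0\sqrt M$.

Write $\bar z$ for the orthogonal projection of $z$ onto $\mathbf 1^\perp$. On a product of two such balls with centers $(w_0,z_0)$, define
$$y=\sqrt M\,(w-w_0)+\frac{\bar z-\bar z_0}{3\rho_0\sqrt M}.$$
The point $y$ lies in a ball of radius 2 in the $d$-dimensional space $\mathbf 1^\perp$. Cover that ball by at most $(5/\delta)^d$ balls of radius $\delta=40T^{-1/d}\le1$. This gives at most $(40/\delta)^d=T$ cells in total.

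Within a cell, the inequality $\langle a,b\rangle\le\|a+b\|_2^2/4$ yields
$$\langle w-w',z-z'\rangle=\langle w-w',\bar z-\bar z'\rangle\le\tfrac34\rho_0\|y-y'\|_2^2\le3\rho_0\delta^2=4800\,\varepsilon_L(T).\qquad∎$$

To prove the theorem, fix a deterministic optimal policy $\pi_w$ for each $w$. From every cell containing a pair $(w,J(\pi_w))$, keep the policy of one such pair.

Let $z=J(\pi_w)$, and let $(w',z')$ be the pair kept from the cell of $(w,z)$. Optimality of $\pi_{w'}$ gives $\langle w',z-z'\rangle\le0$. Therefore
$$\operatorname{gap}(\pi_{w'},w)=\langle w,z-z'\rangle\le\langle w-w',z-z'\rangle\le C_1\varepsilon_L(T).\qquad∎$$

### B.2 Proof of Theorem 3(b)

For real $x,x'$, define $\Gamma(x,x')=|x|+|x'|-|x+x'|$. It satisfies $0\le\Gamma(x,x')\le|x-x'|$.

**Lemma 3 (Curvature).** *Let $\sigma$ be uniform on $\{\pm1/8\}^d$, and let $\tau$ be independent and uniform on $[-\beta,\beta]$. If $\|u\|_2,\|u'\|_2\le\beta$, then*
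$$\mathbb E\,\Gamma\big(\langle u,\sigma\rangle+\tau,\ \langle u',\sigma\rangle+\tau\big)\ge\frac{\|u-u'\|_2^2}{512\,\beta}.$$

*Proof.* Put $Y=\langle u,\sigma\rangle$ and $Y'=\langle u',\sigma\rangle$. For $|y|\le\beta$, we have $\mathbb E|y+\tau|=(y^2+\beta^2)/(2\beta)$. So on the event $E=\{|Y|,|Y'|\le\beta\}$, the expectation of $\Gamma$ over $\tau$ equals $(Y-Y')^2/(4\beta)$.

Chebyshev's inequality gives $\Pr(E^c)\le1/32$. As a weighted sum of independent signs, $Y-Y'$ satisfies $\mathbb E(Y-Y')^4\le3(\mathbb E(Y-Y')^2)^2$. By Cauchy–Schwarz,
$$\mathbb E[(Y-Y')^2\mathbf 1_E]\ge\big(1-\sqrt{3/32}\big)\,\mathbb E(Y-Y')^2\ge\|u-u'\|_2^2/128 .$$
The claim follows because $\Gamma\ge0$ on $E^c$. ∎

We now prove the theorem. Take $\kappa$, the groups, $\beta$, $\theta$ and $\mathcal U$ from Lemma 5. Set $n=\lceil2^{16}\theta^{-2}\ln(2T)\rceil$. The condition on $S$ gives $n^2\le S$.

**Step 1: choosing contexts.** Draw $n$ independent copies $(\sigma_j,\tau_j)$ of the pair in Lemma 3. Put $x_{j,g}(u)=\langle u^g,\sigma_j\rangle+\tau_j$. For distinct $u,u'\in\mathcal U$, let
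$$X_j=\sum_{g=1}^\kappa\Gamma\big(x_{j,g}(u),x_{j,g}(u')\big).$$
Lemma 3 and the bound $\Gamma(x,x')\le|x-x'|$ give
$$\mathbb EX_j\ge\frac{\|u-u'\|_2^2}{512\beta},\qquad\mathbb EX_j^2\le\frac{\kappa\|u-u'\|_2^2}{64}.$$
By Lemma 7, the average of the $X_j$ falls below half its mean with probability at most
$$\exp\left(-\frac{n\|u-u'\|_2^2}{2^{15}\kappa\beta^2}\right)\le\exp\left(-\frac{n\theta^2}{2^{15}}\right)\le(2T)^{-2}.$$
There are fewer than $(2T)^2$ pairs. We can therefore fix the contexts so that every pair satisfies
$$\frac1n\sum_jX_j\ge\frac{\kappa\beta\theta^2}{1024}.\tag{4}$$

**Step 2: the MDP and the prior.** Apply Lemma 6 to the rewards
$$R_i(j,a)=\frac{1+a_g\sigma_{j,i}}2\quad(i\text{ in group }g),\qquad R_M(j,a)=\frac12+\frac{\tau_j}{2\kappa}\sum_ga_g .$$
They lie in $[0,1]$ because $\beta\le1$. For $u\in\mathcal U$, let $w(u)=(u/\kappa,1)/Z_u$, where $Z_u=1+\|u\|_1/\kappa\le2$. The prior is the law of $w(u)$ for uniform $u\in\mathcal U$. We have
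$$\langle w(u),R(j,a)\rangle=\frac12+\frac1{2Z_u\kappa}\sum_ga_g\,x_{j,g}(u).\tag{5}$$

**Step 3: each policy serves at most one preference.** Fix a policy $\pi$. Let $\alpha_{j,g}\in[-1,1]$ be the mean of $a_g$ under its distribution $\lambda_j$ from Lemma 6. An optimal policy for $w(u)$ matches each $a_g$ to the sign of $x_{j,g}(u)$. Hence
$$\operatorname{gap}(\pi,w(u))=\frac\gamma{2Z_u\kappa n}\sum_{j,g}\big(|x_{j,g}(u)|-\alpha_{j,g}x_{j,g}(u)\big).$$
Every summand is nonnegative, and $\gamma/(2Z_u)\ge1/8$. Add the expressions for distinct $u,u'$, and use $\alpha(x+x')\le|x+x'|$ and (4):
$$\operatorname{gap}(\pi,w(u))+\operatorname{gap}(\pi,w(u'))\ge\frac1{8\kappa n}\sum_jX_j\ge2\zeta,\qquad\zeta:=2^{-14}\beta\theta^2 .$$
Thus each policy has gap below $\zeta$ for at most one $u$.

Since $|\mathcal U|=2T$, every library of at most $T$ policies satisfies
$$\Pr_{w\sim p}\Big(\min_{\pi\in\Pi}\operatorname{gap}(\pi,w)\ge\zeta\Big)\ge\frac12.\tag{6}$$
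Finally, $\beta\theta^2\ge\varepsilon_L(T)/128000$ by Lemma 5. So $\mathcal E_B\ge\zeta/2\ge c\,\varepsilon_L(T)$. ∎

### B.3 Proof of Corollary 1

Put $x=k/\varepsilon^2\le M$ and $\Lambda=\log_2(2M/x)\ge1$. Theorem 1 gives a library of size at most $(2eM/x)^x=2^{O(x\Lambda)}$.

For the lower bound, let $c\le1$ be the constant of Theorem 3(b). Put $a=c^2/64$ and $t_0=ax\Lambda$. Then $t_0\le M$ because $x\Lambda\le 2M$, and $t_0\ge2$ if $c_0$ is small enough. Let $T=\lfloor2^{t_0-1}\rfloor$, so that $t\le t_0$ and $T\le2^d$.

Since $\log_2(2M/t_0)=\Lambda-\log_2(a\Lambda)\ge\Lambda/2$, we get
$$c\,\varepsilon_L(T)\ge\frac c4\min\Big\{1,\frac\varepsilon{\sqrt{2a}}\Big\}>\varepsilon$$
whenever $c_0<c/4$. The assumption on $S$ implies the condition of Theorem 3(b). Hence more than $2^{t_0-1}\ge2^{ax\Lambda/2}$ policies are needed. ∎

### B.4 Proof of Theorem 4

Let $z_j$ be the value vector of the policy $\pi_j$ returned for $w_j$. Let $(w_0,z_0)$ be one more independent copy of $(w_j,z_j)$. The solver's guarantee, applied to both pairs, gives
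$$\operatorname{gap}(\pi_j,w_0)\le\eta+\langle w_0,z_0-z_j\rangle\le2\eta+\langle w_0-w_j,z_0-z_j\rangle .$$
It remains to show that $X=\min_{j\in[T]}\langle w_0-w_j,z_0-z_j\rangle$ has mean $O(\varepsilon_L(T))$.

**Case $M\ge4$.** Let $N_i=T/2^i$ for $0\le i\le I=\lfloor\log_2T\rfloor$, and let $b_i=C_1\varepsilon_L(N_i)$. Apply Lemma 2 with $N_i$ in place of $T$.

If $X>b_i$, then the cell of $(w_0,z_0)$ contains none of the other $T$ pairs. A cell of probability $s$ contributes $s(1-s)^T\le1/T$ to this event. Hence $\Pr(X>b_i)\le2^{-i}$. The last partition has a single cell, so $X\le b_I$ always.

The value $t'$ of $t$ at $N_i$ satisfies $t'\ge\max\{1,t-i\}\ge t/(1+i)$. It follows that $\rho(N_i)\le(1+i)\rho(T)$. As $d\ge3$, this gives $b_i\le(1+i)2^{2i/3}b_0$. Therefore
$$\mathbb EX\le b_0+\sum_{i=1}^Ib_i\Pr(X>b_{i-1})\le b_0\Big(1+2\sum_{i\ge1}(1+i)2^{-i/3}\Big)=O(\varepsilon_L(T)).$$

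**Case $M=3$.** The points $y_j=w_j+\bar z_j$, for $0\le j\le T$, lie in a planar disc of radius 3. Let $D_j$ be the distance from $y_j$ to the nearest point with another index. As in Lemma 2, $X\le D_0^2/4$.

The open discs with centers $y_j$ and radii $D_j/2$ are disjoint and lie in a disc of radius 6. Thus $\sum_jD_j^2/4\le36$, and exchangeability gives $\mathbb EX\le36/(T+1)$. This suffices because $\varepsilon_L(T)\ge\sqrt{(\ln2)/3}\,/\,T$. ∎

### B.5 Proof of Proposition 1

Start from the MDP of Section B.2, and add a new initial state with zero reward. One action enters the original MDP according to its initial distribution. All other actions lead to a new absorbing state. The new objective pays 1 in that state and 0 elsewhere, and the old objectives pay 0 there.

Replace each preference $w$ in the prior by $(w,v)/(1+v)$, where $v=V^\star(w)-\zeta/2$. By (5), $V^\star(w)\ge1/4$, so $v\in[0,1]$.

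Measure values in units of $H/((H+1)(1+v))\ge1/4$. Entering has optimal value $V^\star(w)$, and leaving has value $v$. On the event in (6), every library policy values entering at no more than $V^\star(w)-\zeta<v$. GPI then leaves, and its gap is at least $\zeta/8$. Its expected gap is therefore at least $\zeta/16$. ∎

### B.6 Proof of Proposition 2

Call the states $F$ and $G$, start in $F$, and put $\delta_h=2^{h+1-H}$.

- At step $H$, state $F$ pays $(1/2,1/2)$ and state $G$ pays $(1,0)$.
- At a step $h<H$, state $F$ pays nothing and the action selects the next state.
- At a step $h<H$, state $G$ pays $\delta_{h+1}^2/32$ in both objectives and the next state is uniform.

Let $V_h$ be the unnormalized optimal value for the preference $(\lambda,1-\lambda)$. We claim that
$$2V_h(F)-1=\lambda^2-\operatorname{dist}(\lambda,\delta_h\mathbb Z)^2,\qquad2V_h(G)-1=\lambda^2-\operatorname{dist}\big(\lambda,\tfrac{\delta_h}2+\delta_h\mathbb Z\big)^2 .$$
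This holds at $h=H$. For the induction step, put $\delta=\delta_{h+1}$ and $x=\operatorname{dist}(\lambda,\delta\mathbb Z)$. The two distances at step $h+1$ are $x$ and $\delta/2-x$. Their minimum is $\operatorname{dist}(\lambda,\delta_h\mathbb Z)$, which proves the claim for $F$. For $G$, use
$$\tfrac12\big(x^2+(\delta/2-x)^2\big)=(x-\delta/4)^2+\delta^2/16$$
and $|x-\delta/4|=\operatorname{dist}(\lambda,\delta_h/2+\delta_h\mathbb Z)$.

Thus $2V_1(F)-1=\max_{y\in\delta_1\mathbb Z}(2y\lambda-y^2)$, which has $2^{H-2}+1$ distinct affine pieces on $[0,1]$. Each policy supplies only one affine function of $\lambda$. ∎

## C Covering and Packing Bounds

**Lemma 4 (Covering).** *For every real $T\ge1$, the set $\mathcal J$ is covered by at most $T$ balls of radius $3\rho(T)$ in $\ell_\infty$, with centers in $\mathcal J$.*

*Proof.* If $\rho(T)=1$, one ball suffices. Otherwise, put $x=t/(16L)$ and $\varepsilon=\sqrt{k/(2x)}\le3\rho(T)$. Apply Theorem 1 to the $2M$ objectives $r_i$ and $1-r_i$. This gives an $\ell_\infty$ cover of radius $\varepsilon$ and size at most $\binom{2M+m}m$, where $m=\lfloor x\rfloor$.

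If $m=0$, the size is 1. If $m\ge1$, then $t\ge16$ and
$$\binom{2M+m}m\le\Big(\frac{3eM}x\Big)^x=(24eL2^L)^x\le2^{8Lx}=2^{t/2}\le T.\qquad∎$$

Given a partition of $[d]$ into groups, write $u^g$ for the vector $u$ with all coordinates outside group $g$ set to zero.

**Lemma 5 (Packing).** *Let $T$ be a positive integer and $\theta^2=T^{-2/d}/200$. There are a partition of $[d]$ into $\kappa\le\kappa_{\max}$ groups, a number $\beta\in[\rho(T)/640,1]$, and a set $\mathcal U$ of $2T$ nonnegative vectors in $\mathbb R^d$ such that*
$$\|u^g\|_1\le1,\qquad\|u^g\|_2\le\beta,\qquad\|u-u'\|_2^2\ge\kappa\beta^2\theta^2$$
*for every group $g$ and all distinct $u,u'\in\mathcal U$.*

*Proof.* It suffices to find at least $2T$ such vectors.

**Dense case: $L<12$.** Here $t>M/2048$, so $\rho(T)\le160\rho_0$. Use the balanced partition and set $\beta=q^{-1/2}$. By (2), $\beta\ge\rho(T)/640$. Every point of the cube $[0,1/q]^d$ satisfies the two norm bounds.

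Take a maximal $\delta$-separated subset of this cube, with $\delta=\sqrt d/(10qT^{1/d})$. The $\delta$-balls around its points cover the cube, and each has volume at most $(5\delta/\sqrt d)^d$. The subset therefore has at least $2^dT\ge2T$ points. Since $q\kappa\le2d$, we also have $\delta^2\ge\kappa\beta^2\theta^2$.

**Sparse case: $L\ge12$.** Here $t=\log_2(2T)$. Set
$$m_0=\lceil4t/L\rceil,\qquad\kappa=\min\{m_0,\kappa_{\max}\},\qquad\ell=\lceil m_0/\kappa\rceil,\qquad m=\kappa\ell,\qquad\beta=\ell^{-1/2}.$$
Then $m_0\le m\le2m_0\le2t$, so $B=\lfloor d/m\rfloor\ge2^{L-4}$. Form $m$ disjoint blocks of $B$ coordinates, and give $\ell$ blocks to each group. Put any unused coordinates in the first group.

A word in $[B]^m$ selects one coordinate in each block. Map it to the vector with entries $1/\ell$ on those coordinates and zero elsewhere. This vector satisfies the two norm bounds.

At most $2^mB^{m/2}$ words lie at Hamming distance less than $m/2$ from a given word. A greedy choice therefore gives a code of distance at least $m/2$ and size at least
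$$(B/4)^{m/2}\ge2^{Lm/4}\ge2^t=2T .$$
Its vectors have pairwise squared distance at least $m/\ell^2=\kappa\beta^2$.

It remains to bound $\beta$. If $\kappa=m_0$, then $\beta=1$. Otherwise $m_0\ge2$, so $m_0\le8t/L$, and also $\kappa\ge k/8$. This gives $\ell\le2m_0/\kappa\le128t/(kL)$ and $\beta\ge\rho(T)/12$. ∎

## D Auxiliary Results

**Lemma 6 (Embedding).** *Let $n^2\le S$, $1\le\kappa\le\kappa_{\max}$ and $R:[n]\times\{\pm1\}^\kappa\to[0,1]^M$. There are $\gamma\in[1/2,1]$ and an MDP with parameters $S,A,H,M$ whose value vectors are exactly*
$$\frac\gamma n\sum_{j=1}^n\mathbb E_{a\sim\lambda_j}R(j,a),$$
*where $\lambda_1,\dots,\lambda_n$ range over all distributions on $\{\pm1\}^\kappa$.*

*Proof.* Let $b=\lfloor\log_2A\rfloor$ and $D=\lceil\kappa/b\rceil-1$. Label the actions by strings of $b$ signs, using every string at least once.

The initial state is a uniform context $j\in[n]$. Each of the first $D$ actions appends its label to the state and pays zero. The state reached is absorbing. There, each action supplies the remaining $\kappa-Db\le b$ signs, and the reward is $R(j,a)$ for the completed string $a$.

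Put $\gamma=(H-D)/H$. For a given policy, let $\lambda_j$ be the law of $a$ at a uniformly chosen step after the first $D$, given context $j$. Its value then has the stated form, and every choice of the $\lambda_j$ is achievable.

If $D=0$, we use $n$ states and $\gamma=1$. If $D\ge1$, then $\log_2A<b+1\le\kappa\le k/4$. The bound $4\kappa\le\log_2S+\log_2A$ gives $2^\kappa\le S^{1/3}$, so we use at most $2n2^{Db}\le n2^\kappa\le S$ states. Also $D\le\kappa/b\le H\ln A/(4b)\le H/2$, so $\gamma\ge1/2$. Unreachable states bring the total to $S$. ∎

**Lemma 7 (Lower tail; Maurer, 2003).** *If $X_1,\dots,X_n$ are independent copies of a nonnegative variable $X$ with $0<\mathbb EX^2<\infty$, then*
$$\Pr\Big(\frac1n\sum_jX_j\le\frac12\mathbb EX\Big)\le\exp\left(-\frac{n(\mathbb EX)^2}{8\,\mathbb EX^2}\right).$$
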